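# ON THE EXACT RISK OF EMPIRICAL RISK MINIMIZERS IN DECONVOLUTION OF FINITE MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether local finite-dimensionality makes the dense minimizer of empirical risk rate-minimax in an inverse problem. We study deconvolution of $N$-component location mixtures in $\mathbb R^d$, with $N\ge2$ fixed. The kernel and the error density have polynomially decaying Fourier transforms, with smoothness $s>1$ and degree of ill-posedness $0<\beta<s-d/2$, and satisfy tail conditions. We find the exact orders of the minimax risk and of the maximal risk of the dense minimizer. They agree if and only if $|s-(2N-1)|>\beta$. If $|s-(2N-1)|<\beta$, every penalized minimizer over a net of polynomial size with bounded contrast also loses a power of $n$, and we find the best exponent that such nets attain. Without measurement errors, and for $s>\max(1,d/2)$, the dense minimizer is rate-minimax, with rate $1/n$, $(\log\log n)/n$ or $(\log\log\log n)/n$.

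**Keywords:** inverse problem, empirical risk minimization, finite mixture, local entropy.

**Mathematics Subject Classification:** 62G07, 62C20.

## 1. INTRODUCTION

We work in the setup of Klemelä and Mammen [7]. A sample $Y_1,\dots,Y_n$ is drawn from a density $Af$, where $A$ is a known injective linear operator and $f\in\mathcal F\subset L_2(\mathbb R^d)$. With $Q=(A^{-1})^*$, the empirical risk is

$$\gamma_n(g)=\|g\|_2^2-\frac2n\sum_{i=1}^n(Qg)(Y_i).$$

A dense minimizer minimizes $\gamma_n$ over the whole of $\mathcal F$, here up to precision $1/n$. One may also minimize over a $\delta$-net [7] or add a penalty [2].

Podlewski and Szkutnik [11] repaired the proof of the risk bound for the dense minimizer by adding a local finite-dimensionality condition, their assumption 8. It requires that the part of $\mathcal F$ in any small $\delta$-ball be covered by a bounded number of $\delta$-brackets. This excludes large entropy, which is the known cause of suboptimality of minimum contrast estimators (cf. [1]). Their bound also needs $Q$ to preserve positivity, so it does not apply to deconvolution. It is natural to ask whether local finite-dimensionality makes the dense minimizer optimal there and, if it does not, whether a $\delta$-net can help.

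The example in [11] consists of $N$-term combinations from an orthogonal system. We take $N$-term convex combinations of translates of one density, and find that both answers can be negative. For mixtures of two translates of $(1+|z|)e^{-|z|}/4$, observed with Laplace errors, assumption 8 holds and the minimax risk is of order $n^{-1}$. The dense minimizer has maximal risk of order $n^{-2/3}$. The best net of polynomial size on which $Qg$ is bounded gives $n^{-7/10}$, up to a logarithm.

The closest earlier work on the geometry of these classes is that of Gassiat and van Handel [5]. They bound the local bracketing entropy around a fixed mixture and leave uniformity in the centre open. Uniform local entropy bounds and parametric rates for Gaussian mixtures are in [3]. The least favourable pairs with $2N-2$ matching moments, which we use, come from [6, 14]. Rates involving $\log\log n$ were found for isotonic and spline regression in [4, 12]. Our lower bound for nets starts from the classical fact that a penalized least squares solution is the gradient of a convex function [9].

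Section 2 contains the statistical results. They rest on Section 3, where the exact order of the uniform local entropy is determined.

## 2. RESULTS

Fix $N\ge2$ and put $q=2N-1$. Let $\Theta\subset\mathbb R^d$ be the closed ball of diameter one centred at zero, and let $\mathcal M$ be the set of probability measures on $\Theta$ with at most $N$ support points. A tilde denotes the Fourier transform. A real function $\varphi$ has *order* $r$ if $|\tilde\varphi(\omega)|\asymp(1+|\omega|)^{-r-d/2}$. For $r>d/2$, such a function is bounded and continuous. We take $\mathcal F=\{\phi*\mu:\mu\in\mathcal M\}$ and assume that:

1. $\phi$ is a probability density of order $s>1$.
2. $Af=a*f$ for a density $a$ with $|\tilde a(\omega)|\asymp(1+|\omega|)^{-\beta}$ and $\beta>0$, or $A$ is the identity and $\beta=0$. In both cases $t:=s-\beta>d/2$.
3. $A\phi$ is positive. Outside some ball, $Q\phi$ has square integrable derivatives of order $q$ and $A\phi$ is smooth. For some $z_0$ and every multi-index $\alpha$,
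$$\int_{|z|>z_0}\frac{\sup_{|y|\le1}|\partial^\alpha A\phi(z-y)|^2}{\inf_{|y|\le1}A\phi(z-y)}\,dz<\infty .$$

Thus $Q\phi$ and $A\phi$ have orders $t$ and $s+\beta$. Assumption 3 is needed only for lower bounds. All three assumptions hold for the Bessel kernels $\tilde\phi=(1+|\omega|^2)^{-s/2-d/4}$ and $\tilde a=(1+|\omega|^2)^{-\beta/2}$ in the stated range of parameters. The example in the Introduction has $d=1$, $q=3$, $s=7/2$ and $\beta=2$.

Constants may depend on $d$, $N$, the kernels and the orders involved. Write $\mathcal R(\hat f)=\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2$ and, for $0<w\le1$,

$$\rho_r(w)=w^{\min(r,q)}\quad(r\ne q),\qquad \rho_q(w)=w^q\sqrt{\log(e/w)}.$$

Define $w_n$, $v_n$ and $u_n$ by

$$\rho_{s+\beta}(w_n)=\frac{\rho_s(v_n)^2}{\rho_{t}(v_n)}=u_n^\beta\rho_s(u_n)=n^{-1/2}.$$

All risk bounds are for sufficiently large $n$.

**Theorem 2.1.** *Under assumptions 1–3 with $\beta>0$:*

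(i) *the minimax risk satisfies $\inf_{\hat f}\mathcal R(\hat f)\asymp\rho_s(w_n)^2$;*

(ii) *every dense minimizer satisfies $\mathcal R(\hat f)\asymp\rho_s(v_n)^2$, and the lower bound also holds for minimizers of $\gamma_n$, up to $1/n$, over any nonrandom subset of $\mathcal F$.*

*The dense minimizer is rate-minimax if and only if $|s-q|>\beta$.*

Nets outside $\mathcal F$ can do better, but they also lose a power of $n$ when $|s-q|<\beta$.

**Theorem 2.2.** *Let assumptions 1–3 hold with $\beta>0$ and $s<q+\beta$. There is $c>0$ with the following property. Let $S_n\subset L_2$ be nonrandom finite sets in the domain of $Q$, with $\log\#S_n\le n^c$ and $\sup_n\max_{g\in S_n}\|Qg\|_\infty<\infty$. Let $\hat f$ minimize $\gamma_n+\mathrm{pen}_n$ over $S_n$, where $\mathrm{pen}_n$ is any nonrandom function and ties are broken by a fixed ordering. Then*

$$\mathcal R(\hat f)\gtrsim u_n^{2s}.$$

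*Conversely, some such sets, with $\log\#S_n\lesssim\log n$ and no penalty, give*

$$\mathcal R(\hat f)\lesssim(n^{-1}\log n)^{s/(\min(s,q)+\beta)}.$$

The exponents of $1/n$ are as follows.

| range | minimax | best net in Theorem 2.2 | dense minimizer |
|---|---|---|---|
| $s<q-\beta$ | $s/(s+\beta)$ | $s/(s+\beta)$ | $s/(s+\beta)$ |
| $q-\beta<s<q$ | $s/q$ | $s/(s+\beta)$ | $s/(s+\beta)$ |
| $q<s<q+\beta$ | $1$ | $s/(q+\beta)$ | $q/(2q+\beta-s)$ |

For $s>q+\beta$, the dense minimizer attains the rate $1/n$.

To treat the direct problem, put $\operatorname{Log}x=\max(1,\log x)$ and

$$\ell_s(x)=\begin{cases}1,& s>2N-2,\\ \operatorname{Log}\operatorname{Log}\operatorname{Log}x,& s\in\{2,4,\dots,2N-2\}\cup\{2N-3\},\\ \operatorname{Log}\operatorname{Log}x,&\text{otherwise.}\end{cases}$$

**Theorem 2.3.** *Under assumptions 1–3 with $\beta=0$, the minimax risk and the maximal risk of every dense minimizer are both of order $\ell_s(n)/n$.*

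We need some preparation. For a distribution $\sigma$, let

$$[\sigma]_r^2=\int|\tilde\sigma(\omega)|^2(1+|\omega|)^{-2r-d}d\omega .$$

Then $\|\varphi*\sigma\|_2\asymp[\sigma]_r$ whenever $\varphi$ has order $r$, and $|\sigma(u)|\lesssim[\sigma]_r\|u\|_{W_2^{r+d/2}}$. If $\sigma$ is supported in $\Theta$ and $f\in\mathcal F$, then

$$\int\frac{(A\phi*\sigma)^2}{Af}\lesssim[\sigma]_{s+\beta}^2.\tag{2.1}$$

Indeed, $Af$ is bounded below on $|z|\le z_0$. For $|z|>z_0$, apply the duality bound to $A\phi(z-\cdot)$ times a smooth cutoff around $\Theta$, and use assumption 3.

The map from $M$ positive weights and $M$ distinct real nodes to the moments of orders $0,\dots,2M-1$ is a local diffeomorphism, since its Jacobian is a nonzero multiple of a confluent Vandermonde determinant. Hence there is a smooth path in $\mathcal M$, supported on the first axis, along which the moments of order less than $q$ are constant and the $q$th moment increases. Dilate it by $w$ and call the result $(\mu_\theta)_{0\le\theta\le1}$.

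The transform of $\mu_1-\mu_0$ is $G(w\omega_1)$, where $G$ is bounded and has a zero of order exactly $q$ at the origin. The transform of $\partial_\theta\mu_\theta$ is $O(\min(|w\omega|^q,|w\omega|))$. Therefore

$$[\mu_1-\mu_0]_r\asymp\rho_r(w)\quad(r>0),\qquad[\partial_\theta\mu_\theta]_r\lesssim\rho_r(w)\quad(r>1).\tag{2.2}$$

Put $f_\theta=\phi*\mu_\theta$ and $\Delta=f_1-f_0$. By Taylor's formula and assumption 3, there is a fixed ball $D$ such that

$$\|1_{D^c}Q\Delta\|_2\lesssim w^q.\tag{2.3}$$

**Lemma 2.4.** *If $\sigma$ is a difference of two elements of $\mathcal M$, $0<r<r'$ and $0<w\le1$, then*

$$\frac{[\sigma]_r}{\rho_r(w)}\lesssim1+\frac{[\sigma]_{r'}}{\rho_{r'}(w)}.$$

*Proof.* Let $P_j^2=2^{-jd}\int_{|\omega|\le2^j}|\tilde\sigma|^2$. Then $P_j\lesssim1$ and $[\sigma]_r^2\asymp\sum_{j\ge0}4^{-jr}P_j^2$.

The Turán–Nazarov inequality [10] states that $\sup_I|p|\le(C|I|/|E|)^q\sup_E|p|$ for any linear combination $p$ of $q+1$ exponentials with real frequencies, any interval $I$ and any $E\subset I$ of positive measure. Apply it to $\tilde\sigma$ on each ray, with $I=[0,2^{j'}]$ and with $E$ the half of $[2^{j-1},2^j]$ on which $|p|$ is smallest. This gives

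$$P_{j'}\lesssim2^{(j'-j)q}P_j,\qquad j'\ge j.\tag{2.4}$$

So $4^{-jq}P_j^2\asymp c_j$ for a nonincreasing sequence $c_j$. Let $\bar c(r)$ be its average over $2^j\le1/w$ with weights $4^{j(q-r)}$. By Chebyshev's sum inequality, $\bar c(r)\le\bar c(r')$. These indices contribute a quantity of order $\rho_r(w)^2w^{-2q}\bar c(r)$ to $[\sigma]_r^2$, and likewise for $r'$. The remaining indices contribute $O(w^{2r})=O(\rho_r(w)^2)$. □

Let $\nu_n(g)=n^{-1}\sum g(Y_i)-\mathbb Eg(Y_1)$, and let $H(\delta,\mathcal G)$ be the log-cardinality of a minimal $\delta$-bracketing of $\mathcal G$ in $L_2$. Suppose that $\mathcal G$ is uniformly bounded, that $\|g\|_2\le\delta$ on $\mathcal G$, and that $H(\epsilon\delta,\mathcal G)\lesssim\log(2/\epsilon)+\ell$ for $0<\epsilon\le1$, where $\ell\ge1$. Since $Af$ is bounded,

$$\Big(\mathbb E\sup_{g\in\mathcal G}|\nu_n(g)|^4\Big)^{1/4}\lesssim\delta\sqrt{\ell/n}+\ell/n.\tag{2.5}$$

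For the first moment this is the bracketing maximal inequality [13, Lemma 3.4.2]. The Hoffmann-Jørgensen inequality [8, Theorem 6.20] bounds the left side by a multiple of the first moment plus $O(1/n)$.

Let $Z(\delta)=\sup\{|\nu_n(Q(g-f))|:g\in\mathcal F,\ \|g-f\|_2\le\delta\}$.

**Lemma 2.5.** (i) *If $\psi^2\gtrsim1/n$ and $(\mathbb EZ(\Lambda\psi)^4)^{1/4}\lesssim\Lambda\psi^2$ for all $\Lambda\ge1$ and $f\in\mathcal F$, then dense minimizers satisfy $\mathcal R(\hat f)\lesssim\psi^2$.*

(ii) *If $\beta>0$, then, for $\Lambda\ge1$ and $0<w\le1$,*

$$\big(\mathbb EZ(\Lambda\rho_s(w))^4\big)^{1/4}\lesssim\Lambda\rho_t(w)n^{-1/2}+n^{-1}.$$

*Proof.* (i) We have

$$\gamma_n(g)-\gamma_n(f)=\|g-f\|_2^2-2\nu_n(Q(g-f)).\tag{2.6}$$

For large $\Lambda$, the event $\Lambda\psi/2<\|\hat f-f\|_2\le\Lambda\psi$ therefore implies $Z(\Lambda\psi)\ge\Lambda^2\psi^2/16$, and has probability $O(\Lambda^{-4})$. Sum over dyadic $\Lambda$.

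(ii) By Lemma 2.4, the functions $Q(g-f)$ have norms at most $\delta=C\Lambda\rho_t(w)$. We check that (2.5) applies with $\ell=1$. For $t\ge q$, use Proposition 3.1 with the kernel $Q\phi$.

For $t<q$, choose $r\in(t,\min(s,q))$. In the notation of Section 3, Lemma 2.4 and (3.2) give $m|h|^r\lesssim\Lambda w^r$. With the single mark $\lfloor\log_2(1/w)\rfloor$, we get

$$m|h|^t\lesssim\min(|h|^t,\Lambda w^r|h|^{t-r})\lesssim\delta/L,$$

so Lemma 3.3 applies with $J=1$. □

*Proof of Theorem 2.3.* The upper bound follows from Proposition 3.1, (2.5) and Lemma 2.5(i), with $\psi^2=\ell_s(n)/n$.

For $s\le2N-2$, take the separated set of Proposition 3.1 with $\delta^2=c\ell_s(n)/n$. By (2.1), the Kullback–Leibler divergences between the laws of the samples are $O(c\ell_s(n))$. For small $c$, Fano's lemma gives the lower bound. For $s>2N-2$, use Le Cam's two-point bound with $\phi$ and $(1-n^{-1/2})\phi+n^{-1/2}\phi(\cdot-y)$, where $y\in\Theta\setminus\{0\}$. □

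*Proof of Theorem 2.1.* Put $\psi=\rho_s(v_n)$, so that $\psi^2=\rho_t(v_n)n^{-1/2}\gtrsim1/n$. Lemma 2.5 gives the upper bound in (ii).

The lower bound in (i) is Le Cam's bound for $f_0,f_1$ with $w=w_n$, by (2.1) and (2.2). If $s+\beta<q$, then $v_n=w_n$ and the dense minimizer attains it. Otherwise, let $A\phi*\hat\mu$ be a dense minimizer in the direct problem of estimating $Af=A\phi*\mu$. Theorem 2.3 gives $\mathbb E[\hat\mu-\mu]^2_{s+\beta}\lesssim1/n$. Lemma 2.4 then gives $\mathcal R(\phi*\hat\mu)\lesssim\rho_s(w_n)^2$.

We turn to the lower bound in (ii). For $t>q$ it follows from (i), as $v_n=w_n$. Let $t\le q$, let $\hat f$ be a minimizer over $S\subset\mathcal F$, and take $f_0,f_1$ with $w=v_n$. Under $f_0$, the bounded variable $Q\Delta(Y_1)$ has second moment of order $\rho_t(w)^2$, by (2.2) and (2.3). Its mean is $\langle\Delta,f_0\rangle=o(\rho_t(w))$. Also

$$n\psi^2=\sqrt n\,\rho_t(w)=\big(\rho_t(w)/\rho_s(w)\big)^2\to\infty .$$

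By Lindeberg's theorem, $\nu_n(Q\Delta)$ is asymptotically normal, with standard deviation of order $\psi^2$.

For $0<\eta<1$, let $K_i=\{g\in\mathcal F:\|g-f_i\|_2\le\rho_s(\eta w)\}$. The radius is at least $\eta^q\psi$. If $S$ misses $K_1$, the risk at $f_1$ is at least $\eta^{2q}\psi^2$. Otherwise fix $g_1\in S\cap K_1$. Then $\|g_1-f_0\|_2^2\le C_0\psi^2$, with $C_0$ independent of $\eta$.

Under $f_0$, the event $\nu_n(Q\Delta)\ge(C_0+2)\psi^2$ has probability at least some $2p>0$. By Lemmas 2.4 and 2.5(ii), the variable

$$X=|\nu_n(Q(g_1-f_1))|+Z(\rho_s(\eta w))$$

has mean $O(\rho_t(\eta w)n^{-1/2}+n^{-1})$. This is at most $p\psi^2$ for a small fixed $\eta$ and large $n$. So, with probability at least $p$, the event occurs and $X\le\psi^2$. Then (2.6) gives $\gamma_n(g_1)\le\gamma_n(g)-2\psi^2$ for every $g\in K_0$. Hence $\hat f\notin K_0$, which proves (ii).

Finally,

$$\frac{\rho_{s+\beta}(v_n)}{\rho_{s+\beta}(w_n)}=\frac{\rho_{s+\beta}(v_n)\rho_{s-\beta}(v_n)}{\rho_s(v_n)^2}.$$

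This equals one if $|s-q|>\beta$ and tends to infinity otherwise. The same is then true of $v_n/w_n$ and of $\rho_s(v_n)/\rho_s(w_n)$. □

*Proof of Theorem 2.2.* We show that the mean of $\hat f$ is approximately a gradient, and integrate it around a closed loop. Put $R^2=\mathcal R(\hat f)$ and use the path $f_\theta$ with $w=u_n$. Recall that $t<q$.

Fix a nonzero, even, smooth, compactly supported function $\Gamma$ with zero integral. Set $\Gamma_w=w^{-d}\Gamma(\cdot/w)$ and

$$k=n^{-1/2}w^{-t}\,\Gamma_w*\Gamma_w*(1_DQ\Delta),\qquad\zeta=A^{-1}k.$$

Then $k$ has zero integral and is supported in a fixed ball. Moreover, $\|k\|_2\lesssim n^{-1/2}$ and $\|k\|_\infty\lesssim n^{-1/2}w^{-d/2}\lesssim w^{s-d/2}\to0$. Plancherel's theorem gives $\|\Gamma_w*Q\Delta\|_2\asymp w^t$ and the first bound below. The second then follows from (2.3):

$$\|\zeta\|_2\lesssim n^{-1/2}w^{-\beta}=\rho_s(w),\qquad\langle\Delta,\zeta\rangle=\langle Q\Delta,k\rangle\gtrsim n^{-1/2}w^t.\tag{2.7}$$

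For $f\in\mathcal F$ and $0\le\tau\le1$, the function $p=A(f+\tau\zeta)$ is a density, with $p\ge Af/2$ and $\chi^2(p,Af)\lesssim1/n$. The likelihood ratio of the samples thus has bounded second moment. By the Cauchy–Schwarz inequality,

$$\mathbb E_p\|\hat f-f\|_2\lesssim R.\tag{2.8}$$

Let $\Psi=-\min_{S_n}(\gamma_n+\mathrm{pen}_n)$ and $\Phi(p)=\mathbb E_p\Psi$. This is a continuous polynomial in $p\in L_1$. Take a direction $Av$ with zero integral, and put $b=Av/p$. Let primes indicate that $Y_1$ is replaced by an independent copy $Y'$. The derivative of $\Phi$ in this direction is

$$\partial_v\Phi=n\,\mathbb E_p[b(Y')(\Psi'-\Psi)].$$

By minimality,

$$Q\hat f(Y')-Q\hat f(Y_1)\le\frac n2(\Psi'-\Psi)\le Q\hat f'(Y')-Q\hat f'(Y_1).$$

Substituting the left side into $\partial_v\Phi$ gives $2\langle\mathbb E_p\hat f,v\rangle$. Bound the error by the gap between the two sides, and exchange $Y_1$ with $Y'$ in the terms containing $\hat f'$. This yields

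$$|\partial_v\Phi-2\langle\mathbb E_p\hat f,v\rangle|\le2\,\mathbb E_p\,\Xi_{\hat f}(Y_1),$$

where

$$\Xi_g(y)=\int(|b(y)|+|b(y')|)\,(Qg(y)-Qg(y'))\,p(y')\,dy'.$$

Each $\Xi_g$ has mean zero by antisymmetry, and $|\Xi_g|\lesssim|b|+\mathbb E_p|b|$. Since $\hat f$ is symmetric in the observations,

$$\mathbb E_p\Xi_{\hat f}(Y_1)\le\mathbb E_p\max_{g\in S_n}\frac1n\sum_i\Xi_g(Y_i)\lesssim\Big(\frac{\log(2\#S_n)}n\,\mathbb E_pb^2\Big)^{1/2}.$$

The last step is symmetrization followed by the sub-Gaussian maximal inequality. Together with (2.8), we obtain

$$|\partial_v\Phi-2\langle f,v\rangle|\lesssim R\|v\|_2+n^{(c-1)/2}\Big(\int\frac{(Av)^2}{Af}\Big)^{1/2}.$$

Integrate along the loop $f_0\to f_1\to f_1+\zeta\to f_0+\zeta\to f_0$. Its first and third sides follow $f_\theta$ and $f_\theta+\zeta$, and the other two are segments. The total change of $\Phi$ is zero. The terms $2\langle f,v\rangle$ cancel on the first and third sides, and add up to $2\langle\Delta,\zeta\rangle$ on the other two. By (2.1), (2.2) and (2.7),

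$$n^{-1/2}w^t\lesssim R\rho_s(w)+n^{(c-1)/2}\big(\rho_{s+\beta}(w)+n^{-1/2}\big).$$

Here $n^{-1/2}\lesssim w^s$ and $t<\min(s,q)$, so the bracket is smaller than $w^t$ by a power of $n$. For small $c$ the last term is negligible. Therefore $R\gtrsim n^{-1/2}w^t/\rho_s(w)=w^s$.

For the converse, define $T$ by $T^{2(\min(s,q)+\beta)}=n/\log n$. Discretizing weights and locations gives a $T^{-s}$-net in $\mathcal F$ of polynomial size. Obtain $S_n$ from it by removing the frequencies $|\omega|>T$. Then $Qg$ is uniformly bounded on $S_n$, and each $f\in\mathcal F$ is within $O(T^{-s})$ of some $g_0\in S_n$.

On $S_n$, the ratio $\|Q(g-g')\|_2/\|g-g'\|_2$ is $O(T^{s-t})$. By (2.4) with $j=0$, it is also $O(T^{q-t})$. Now (2.5) with $\ell=\log n$, and the proof of Lemma 2.5(i) centred at $g_0$, give the usual net bound (cf. [7, Theorem 1])

$$\mathcal R(\hat f)\lesssim T^{-2s}+T^{2(\min(s,q)-t)}n^{-1}\log n=2T^{-2s}.\qquad\square$$

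## 3. LOCAL ENTROPY OF THE MIXTURE CLASSES

This section does not use the statistical results. It shows, in particular, that assumption 8 of [11] holds for our classes exactly when $s>2N-2$.

**Proposition 3.1.** *Let $\phi$ be any real function of order $s>\max(1,d/2)$, and let $\mathcal F=\phi*\mathcal M$. For every $L_2$-ball $K_\delta$ of radius $\delta$ and every $0<\epsilon\le1$,*

$$H(\epsilon\delta,\mathcal F\cap K_\delta)\lesssim\log(2/\epsilon)+\ell_s(1/\delta).$$

*If $s\le2N-2$, then for all small $\delta$ some $\mathcal F\cap K_\delta$ contains $\exp(c\,\ell_s(1/\delta))$ points at mutual distances greater than $\delta$.*

Fix a centre $\mu\in\mathcal M$. For $\mu'\in\mathcal M$ and an atom $y$ of $\mu'$ outside $\operatorname{supp}\mu$, let $m=\mu'\{y\}$. Let $x$ be a nearest atom of $\mu$, and let $h=y-x$. Call $j(h)=\lfloor\log_2(1/|h|)\rfloor$ the *level* of $h$. We shall choose a bounded number of nonnegative integers, called *marks*, and put

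$$L=1+\operatorname{dist}(j(h),\text{marks}).$$

Let $\kappa$ be a smooth, radially nonincreasing function, equal to one for $|z|\le1$ and to zero for $|z|\ge2$. If $U$ is smooth, with bounded support and bounded derivatives, and $w\le1$, duality gives

$$|\sigma(U((\cdot-z)/w))|\lesssim w^{-r}[\sigma]_r.\tag{3.1}$$

The function $\kappa(2(\cdot-y)/|h|)$ vanishes on $\operatorname{supp}\mu$. Hence, for every $r>0$,

$$m|h|^r\lesssim[\mu'-\mu]_r.\tag{3.2}$$

In the next two lemmas, $\varphi$ has order $r>d/2$. Let $\Pi_j$ restrict the Fourier transform to $|\omega|\le2^j$. Define

$$T_h^j=\varphi(\cdot-h)-\sum_{l<r}\frac{(-h\cdot\nabla)^l\varphi}{l!}-\Pi_j\frac{(-h\cdot\nabla)^r\varphi}{r!},$$

where the last term is present only if $r$ is an integer.

**Lemma 3.2.** *Uniformly in integers $k\ge0$ and $\Lambda\ge1$, the class*

$$\mathcal U(k,\Lambda)=\{c\Lambda^{-1/2}|h|^{-r}T_h^k:\ 0\le c\le1,\ 0<|h|\le1,\ |j(h)-k|\le\Lambda\}$$

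*has an envelope of bounded $L_2$-norm, and $H(\epsilon,\mathcal U(k,\Lambda))\lesssim\log(2/\epsilon)$ for $0<\epsilon\le1$.*

*Proof.* Write $h=2^{-j}v$ and $\xi=2^{-j}\omega$. The transform of $T_h^j$ is $\tilde\varphi(\omega)E_\xi(v)$. Here $E_\xi(v)$ is $e^{-i\xi\cdot v}$ minus its Taylor polynomial, of degree $\lfloor r\rfloor$ if $|\xi|\le1$ and of degree $\lceil r\rceil-1$ otherwise. Choose $r'$ with $\max(d/2,\lceil r\rceil-1)<r'<r$. The $W_2^{r'}$-norm of $E_\xi$ on the unit ball is $O(|\xi|^{\lfloor r\rfloor+1})$ in the first case and $O(|\xi|^{r'})$ in the second.

Let $V_j(z)$ be the same norm of $v\mapsto2^{jr}T^j_{2^{-j}v}(z)$. Plancherel's theorem gives

$$\|V_j\|_2^2\lesssim\int|\xi|^{-2r-d}\|E_\xi\|_{W_2^{r'}}^2\,d\xi\lesssim1.$$

By Sobolev embedding, on $1/2<|v|\le1$ the function $v\mapsto|h|^{-r}T_h^j(z)$ has $C^\eta$-norm $O(V_j(z))$, for some $0<\eta<1$.

For integer $r$ we must add

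$$|h|^{-r}(T_h^k-T_h^j)=(\Pi_j-\Pi_k)\frac{(-v\cdot\nabla)^r\varphi}{|v|^r\,r!}.$$

We use Kolmogorov's inequality $\|\sup_j|\Pi_ju|\|_2\lesssim\|u\|_2$. It holds because smooth truncations are dominated by the maximal function, while their differences from the $\Pi_j$ have spectra of bounded overlap. For a run $I$ of consecutive levels, it follows that

$$\Big\|\max_{j\in I}V_j\Big\|_2+\sum_{|\alpha|=r}\Big\|\max_{j,j'\in I}|(\Pi_j-\Pi_{j'})\partial^\alpha\varphi|\Big\|_2\lesssim(\#I)^{1/2}.$$

Taking all admissible levels gives the envelope.

Now split the levels into $O(\epsilon^{-2})$ runs of length at most $\max(1,\epsilon^2\Lambda)$. Split the range of $(c,v)$ into cells of diameter $\epsilon^{1/\eta}$. This gives $(2/\epsilon)^C$ pieces, and on each of them the pointwise oscillation has $L_2$-norm $O(\epsilon)$. □

**Lemma 3.3.** *Let $\mathcal B\subset\mathcal M$, with $[\mu'-\mu]_r\lesssim\delta$ on $\mathcal B$, and let $J\ge1$. Suppose that all atoms outside $\operatorname{supp}\mu$ of all $\mu'\in\mathcal B$ satisfy*

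$$m|h|^r\lesssim\delta\min(L^{-1/2},J^{1/2}L^{-1}).$$

*Then $H(\epsilon\delta,\varphi*\mathcal B)\lesssim\log(2/\epsilon)+\operatorname{Log}\operatorname{Log}J$ for $0<\epsilon\le1$.*

*Proof.* Attach to each such atom the term $mT_h^k(\cdot-x)$, where $k$ is a mark nearest to $j(h)$. If $2^i\le L<2^{i+1}$, this term belongs to a translate of

$$C\delta\min\big(1,(J2^{-i})^{1/2}\big)\,\mathcal U(k,2^{i+1}).$$

The terms with $2^i>J/\epsilon^2$ have a common envelope of norm $O(\epsilon\delta)$. Lemma 3.2 handles each of the remaining values of $i$, of which there are at most $1+\log_2(J/\epsilon^2)$.

Subtract these terms, at most $N$ in number, from $\varphi*(\mu'-\mu)$. The remainder has norm $O(\delta)$. It lies in the span of the functions $\partial^\alpha\varphi(\cdot-x)$ with $|\alpha|<r$ and $\Pi_k\partial^\alpha\varphi(\cdot-x)$ with $|\alpha|=r$. This space has bounded dimension and does not depend on $\mu'$. Discretizing coordinates in an orthonormal basis covers the remainders by $(C/\epsilon)^C$ brackets of size $\epsilon\delta$. □

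*Proof of Proposition 3.1.* Let $\mathcal B=\{\mu'\in\mathcal M:\phi*\mu'\in K_\delta\}$. Any $\mu\in\mathcal B$ may serve as the centre. We always use the mark $J_0=\max(0,\lceil\log_2(1/\delta)\rceil)$. For levels $j\ge J_0$, we then have $m|h|^s\le2^{-j}\lesssim\delta/L$.

*Step 1: the double logarithm.* Split $\mathcal B$ according to the set of levels below $J_0$ that occur. There are at most $(J_0+1)^N$ parts. In each part, take these levels as marks. By (3.2), Lemma 3.3 applies with $J=1$. This proves the bound with $\operatorname{Log}\operatorname{Log}(1/\delta)$ for every $s$.

*Step 2: even $s$.* Take as marks $0$, $J_0$ and the levels of all nonzero differences of atoms of $\mu$. We show that

$$m|h|^s\lesssim\delta L^{-1/2}.\tag{3.3}$$

Lemma 3.3 with $J=J_0+1$ then gives the triple logarithm. By (3.2), we may assume here and in Step 3 that $L$ is large. The choice of marks gives $|h|\le2^{1-L}$, and every atom $x'$ of $\mu$ satisfies

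$$|x'-x|\le2^{2-L}|h|\quad\text{or}\quad|x'-x|\ge2^{L-2}|h|.\tag{3.4}$$

For any integer $s\ge2$, put $M=\lfloor L/s\rfloor-1$ and

$$u(x+z)=\Big(\frac{z\cdot h}{|h|}\Big)^s\frac1M\sum_{i=1}^M\Big[\kappa\Big(\frac{2^{-i}z}{|h|}\Big)-\kappa\Big(\frac{2^iz}{|h|}\Big)\Big].$$

Then $u(y)=|h|^s$. Also $u(x+z)=0$ unless $2^{-M}|h|<|z|<2^{M+1}|h|$, so $\mu(u)=0$.

The function $Mu(x+z)$ is a signed sum of $2M$ functions $w^sU(z/w)$ with distinct dyadically spaced $w\le1$. By Fourier transformation, the $W_2^{s+d/2}$ inner product of those with scales $w'\le w$ is $O((w'/w)^{s+d})$. So $u$ has norm $O(L^{-1/2})$. Hence (3.3) holds whenever $u\ge0$ on $\operatorname{supp}\mu'$. For even $s$ this is automatic.

*Step 3: $s>2N-2$ or $s=2N-3$.* Put $p=N$ in the first case and $p=N-1$ in the second. In both, $p\ge2$ and $s>2p-2$. We prove $m|h|^s\lesssim\delta/L$ in the first case and (3.3) in the second.

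Let $W(\mu')$ be the least diameter of a set of $p$ atoms of $\mu'$, or one if there are fewer atoms. Let $W$ be its supremum over $\mathcal B$. Choose the centre so that $W(\mu)>W/2$, and add $\lfloor\log_2(1/W)\rfloor$ to the marks of Step 2.

Suppose that $|h|\le W$. At most $p-1$ atoms $x_i$ of $\mu$ lie within $W/4$ of $y$. The nonnegative function

$$\kappa(8(z-y)/W)\prod_i\frac{|z-x_i|^2}{W^2}$$

vanishes on $\operatorname{supp}\mu$, and is at least $(|h|/W)^{2p-2}$ at $y$. By (3.1),

$$m|h|^s\lesssim\delta(|h|/W)^{s-2p+2}\lesssim\delta/L.$$

Suppose now that $|h|>W$. Then $W\le2^{2-L}|h|$, and $\mu'$ has a set of $p$ atoms of diameter at most $W$. Put $r_1=2^{-L/s}|h|$ and $r_2=2^{L-3}|h|$.

First assume that $\mu'$ has no atom within $r_1$ of $x$. Testing with $\kappa(2(z-x)/r_1)$ shows that the atoms of $\mu$ of the first kind in (3.4) have total mass $O(\delta r_1^{-s})$. Testing with $|z-x|^2\kappa((z-x)/r_2)$ then gives

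$$m|h|^2\lesssim\delta r_1^{-s}4^{-L}|h|^2+\delta r_2^{2-s}.$$

Thus $m|h|^s\lesssim\delta(2^{-L}+2^{-(s-2)L})\lesssim\delta/L$.

Otherwise $\mu'$ has an atom $y'$ within $r_1$ of $x$, and $|y-y'|>W$. This is impossible for $p=N$. For $p=N-1$, it forces every atom of $\mu'$ to lie within $W$ of $y$ or of $y'$. The function $u$ of Step 2 is nonnegative at the atoms near $y$. It vanishes at those near $y'$, since $r_1+W\le2^{-M}|h|$. So (3.3) holds, and the upper bound is proved.

*Step 4: nearly orthogonal directions.* Let $s\le2N-2$. If $s$ is an odd integer with $s\le2N-5$, let $\pi$ consist of unit masses at $\pm1$ and put $M=N-2$. Otherwise let $\pi$ be the unit mass at $1$ and put $M=N-1$. In both cases $s\le2M$. Define $R_w$ by $\tilde R_w(\omega)=G(w\omega_1)$, where now

$$G(\xi)=\int\Big(e^{-i\xi x}-\sum_{l<s}\frac{(-i\xi x)^l}{l!}\Big)\pi(dx).$$

In the double-logarithm cases, $|G(\xi)|\lesssim\min(|\xi|^{s+\eta},|\xi|^{s-\eta})$ for some $\eta>0$. Then $[R_w]_s\asymp w^s$. For $w'<w$, the cosine between $\phi*R_w$ and $\phi*R_{w'}$ is $O((w'/w)^{\eta/2})$.

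In the triple-logarithm cases, $|G(\xi)|\asymp|\xi|^s$ near zero and $|G(\xi)|\lesssim|\xi|^{s-1}$ at infinity. Then $[R_w]_s^2\asymp w^{2s}\log(e/w)$, and the cosine is $O\big((\log(e/w)/\log(e/w'))^{1/2}\big)$.

Put $b=\delta^{1/s}$. We can therefore select values $w\in[\sqrt b,1/2]$ with all cosines at most $0.1$. Their number is at least $c\log(1/\delta)$ in the first group of cases and $c\log\log(1/\delta)$ in the second.

*Step 5: realization by mixtures.* All measures are placed on the first axis. Let $\mu$ be uniform on $\{b,2b,\dots,Mb\}$, and let $\pi_w$ be $\pi$ dilated by $w$. Define $m$ by $m\|\phi*R_w\|_2=0.9\delta$, so that $m\lesssim(b/w)^s$. Put $r=\lceil s\rceil-1\ge1$ and

$$\vartheta=m(w/b)^r\lesssim b^{(s-r)/2}\to0.$$

We seek a positive measure $\mu^*$ with $M$ atoms such that the $l$th moment of $\mu^*-\mu$ equals that of $-m\pi_w$ for $l<s$, and is zero for $s\le l<2M$. In units of $b$, these prescribed moments are $O(\vartheta)$. Since the moment map is a local diffeomorphism, $\mu^*$ exists, and its weights and rescaled nodes differ from those of $\mu$ by $O(\vartheta)$. Then $\mu'=\mu^*+m\pi_w$ belongs to $\mathcal M$.

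By construction, the transform of $\mu'-\mu-mR_w$ vanishes to order $2M$ at zero. It is $O(\vartheta|b\omega|^{2M})$ for $|b\omega|\le1$ and $O(\vartheta|b\omega|^r)$ elsewhere. As $r<s\le2M$,

$$[\mu'-\mu-mR_w]_s\lesssim\vartheta b^s\sqrt{\log(1/b)}=o(\delta).$$

The mixtures $\phi*\mu'$ thus lie within $\delta$ of $\phi*\mu$. Their mutual distances are at least $(0.9\sqrt{1.8}-o(1))\delta>\delta$. □

For these classes, local finite-dimensionality is neither necessary nor sufficient for optimality of the dense minimizer. In the direct problem, its failure changes the rate by an iterated logarithm, and the dense minimizer remains optimal. In deconvolution with $|s-q|<\beta$, the loss comes from the functional $\gamma_n$ itself. No net or penalty allowed in Theorem 2.2 removes it, whereas dense minimization of the direct empirical risk of $Af$ does. We have not tracked the dependence of the constants on $N$, and a logarithmic gap remains in Theorem 2.2.
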